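# Three- and Four-Player Number-on-Forehead Communication and Polynomial Decision Trees for Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sanyal ("One-way Communication and Linear Sketching for Uniform Distribution", 2016), sharpening a theorem of Kannan, Mossel and Yaroslavtsev (ECCC TR16-174), showed that on uniform inputs a one-way protocol for $f(x\oplus y)$ can be replaced by a linear sketch of $f$. We take up the corresponding question for fully interactive number-on-forehead protocols computing $f(x_0+\dots+x_k)$ over $\mathbb F_p^n$, where $p$ is a fixed prime. The $k+1$ players can evaluate any polynomial of degree $k$ in the sum with $O(1)$ bits.

We prove a converse for three and four players on uniform inputs. A protocol of cost $c$ and error $\epsilon$ yields a decision tree for $f$ of depth $\mathrm{poly}(c/\delta)$ and error $\epsilon+\delta$, whose queries are nonclassical polynomials of degree at most $k$. The bound does not depend on $n$.

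For any fixed number of players, provided $p>k$, we prove a weaker structure theorem. The joint distribution of the transcript and the sum is $\delta$-close to a mixture of labelled uniform distributions on varieties, each cut out by $\mathrm{poly}(c/\delta)$ polynomials of degree at most $k$.

---

Hatami, Hosseini and Lovett (FOCS 2016) proved that deterministic two-party protocols for XOR functions are polynomially equivalent to parity decision trees. The multiparty theorems of Yao (arXiv:1506.02936) and of Hosseini, Lovett and Yaroslavtsev (CCC 2019) concern players who see only their own inputs, and they also produce parities.

In the number-on-forehead model parities do not suffice, because of the protocol of Håstad and Goldmann (1991) for low-degree polynomials. The only earlier converse known to us combines the Cauchy–Schwarz argument of Babai, Nisan and Szegedy with an inverse theorem for the Gowers norms. It needs a number of queries at least exponential in $c$. Our main results are Theorems 12 and 16 and Corollary 17.

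Throughout, $p$ and $k\ge1$ are fixed, $G=\mathbb F_p^n$ and $e(\theta)=e^{2\pi i\theta}$. Implicit constants depend only on $p$ and $k$. For $t\ge1$, $\mathrm{poly}(t)$ denotes a quantity that is $O(t^{O(1)})$.

**Definition 1.** Let $X\subseteq G$ be an affine subspace with direction space $\vec X$, let $0\le j\le k$, and write $\partial_hP(w)=P(w+h)-P(w)$.

- A *polynomial of degree at most $j$* on $X$ is a map $P:X\to p^{-k}\mathbb Z/\mathbb Z$ annihilated by any $j+1$ derivatives along $\vec X$. Up to additive constants, these are the nonclassical polynomials of Tao and Ziegler.
- For $j\ge 1$, its *top form* is $\nabla^jP(h_1,\dots,h_j)=\partial_{h_1}\cdots\partial_{h_j}P$. This is a $j$-linear form on $\vec X$ with values in $p^{-1}\mathbb Z/\mathbb Z\cong\mathbb F_p$.
- The *bias* of a polynomial or form $P$ is $|\mathbb E\,e(P)|$.
- A *$(j,d)$-variety* is the common zero set in $G$, possibly empty, of at most $d$ polynomials of degree at most $j$.
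- A *degree-$k$ decision tree* queries, at each node, the value of a polynomial of degree at most $k$.

A polynomial on $X$ extends to $G$ with the same degree, by composition with an affine projection. We use four known results.

**Fact 2** (inverse theorems). Suppose $k\le3$ or $p>k$, and let $2\le j\le k$. If $\Psi:G\to\mathbb C$ satisfies $|\Psi|\le1$ and $\|\Psi\|_{U^{j+1}}\ge2^{-t}$, then $|\mathbb E\,\Psi e(Q)|\ge2^{-\mathrm{poly}(t)}$ for some polynomial $Q$ of degree at most $j$.

For $j=2$ this is due to Green–Tao and Samorodnitsky, with the bounds of Sanders. The cases $j=3$ and $p>j$ are due to Milićević (arXiv:2410.08966 and arXiv:2609.33733).

Call a subset of an affine space *$(\theta,r)$-spread* if its density on each affine subspace of codimension at most $r$ is at most $1+\theta$ times its overall density. Let $\mu_A$ be the indicator of $A$, scaled to have mean one.

**Fact 3** (Kelley and Meka, arXiv:2302.05537, Theorems 2.8 and 2.11). Let $\gamma=1/40$. For every $L\ge1$ there is $r=\mathrm{poly}(L)$ such that the following holds. If $A,B\subseteq\mathbb F_p^m$ are $(\gamma,r)$-spread and have density at least $2^{-L}$, then $\frac12\le\mu_A*\mu_B\le\frac32$ outside a set of density $2^{-L}$.

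**Fact 4** (Janzer 2020; Milićević 2019). For $j\le3$, a $j$-linear form of bias at least $2^{-t}$ vanishes identically on some subspace of codimension $\mathrm{poly}(t)$.

These authors b�ound the partition rank. For $j\le3$, each term of a partition-rank decomposition has a linear factor, and we set these factors to zero.

**Fact 5** (Sherstov, J. ACM 2014). Suppose $k+1$ players have sets $S_0,\dots,S_k\subseteq[N]$ on their foreheads, with $|\bigcap_uS_u|\le1$. Deciding whether the intersection is empty, with public coins and error $1/3$, takes $\Omega(N^{1/4})$ bits.

## 1 Notation

Fix a deterministic protocol $\Pi$ of cost $c=c_\Pi\ge1$, in which player $u$ sees all of $x=(x_0,\dots,x_k)\in G^{k+1}$ except $x_u$. Its transcript $\ell(x)$ determines an output in $\{0,1\}$. The input $x$ is uniform, and $w=x_0+\dots+x_k$. Put
$$a(w)=\Pr[\Pi\text{ outputs }1\mid x_0+\dots+x_k=w].$$

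Fix $\delta\in(0,\frac12)$. We write $\mathbb E_V$ for the average over a set $V$. For a function $F$ on $G$, let $F^h(w)=F(w+h)$ and $F^+(x_0,\dots,x_j)=F(x_0+\dots+x_j)$; the number of summands will be clear from the context.

For $f:G\to\{0,1\}$, let $D^U_\epsilon(f^+)$ be the least cost of a $(k+1)$-player protocol for $f^+$ with error at most $\epsilon$ on uniform inputs. Let $DT^{k,U}_\epsilon(f)$ be the least depth of a degree-$k$ decision tree for $f$ with that error.

We write $F\preceq_{j,d}g$ if
$$\mathbb E[(F-g)1_V]\le2^{-d}\quad\text{for every $(j,d)$-variety }V.$$

If $\deg P\le j$ and $\partial_T=\prod_{i\in T}\partial_{h_i}$, then
$$P\Big(w+\sum_{i\in S}h_i\Big)=\sum_{T\subseteq S,\ |T|\le j}\partial_TP(w).\tag{1}$$

For an integer $q\ge1$, the *grid norm* of a nonnegative function $F$ on $G^{j+1}$ is
$$\|F\|_q=\Big(\mathbb E\prod_{\mathbf i\in[q]^{j+1}}F(x_{0,i_0},\dots,x_{j,i_j})\Big)^{1/q^{j+1}},$$
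where the $x_{u,i}$ are independent and uniform.

Apply Hölder's inequality to each group of variables in turn. This gives $\mathbb E\prod_{\mathbf i}F_{\mathbf i}(x_{0,i_0},\dots,x_{j,i_j})\le\prod_{\mathbf i}\|F_{\mathbf i}\|_q$ for nonnegative $F_{\mathbf i}$. Hence $\mathbb EF\le\|F\|_q$ and $\|F_0+F_1\|_q\le\|F_0\|_q+\|F_1\|_q$.

For $z\in G^q$, put $F^{[z]}(y)=\prod_{i}F(z_i,y)$. Then
$$\|F\|_q^q=\Big(\mathbb E_z\|F^{[z]}\|_q^{q^j}\Big)^{1/q^j}.\tag{2}$$

The next claim says that one bit of communication costs only a factor $2^{1/q}$ in this norm.

**Claim 6.** Assign a function $F_\ell\ge0$ on $G^{k+1}$ to each transcript $\ell$. Then
$$\mathbb E_xF_{\ell(x)}(x)\le2^{c/q}\max_\ell\|F_\ell\|_q.$$

**Proof.** Let $F=\beta F_1+(1-\beta)F_0$, where $\beta$ is $\{0,1\}$-valued and independent of one coordinate, say $x_0$. Then $F^{[z]}\le F_0^{[z]}+F_1^{[z]}$ pointwise. By (2), the triangle inequality and Minkowski's inequality,
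$$\|F\|_q^q\le\|F_0\|_q^q+\|F_1\|_q^q.$$
Apply this at each node of the protocol tree, starting from the leaves. For $F(x)=F_{\ell(x)}(x)$ we get $(\mathbb EF)^q\le\|F\|_q^q\le\sum_\ell\|F_\ell\|_q^q$. $\square$

The following claim is due to Kaufman, Lovett and Porat, building on work of Bogdanov and Viola. We include the proof for our setting.

**Claim 7.** Let $P$ have degree at most $j$, where $j\ge1$, and bias at least $2^{-t}$. Then, outside a set of density $2^{-t}$, $P$ agrees with a function of $\mathrm{poly}(t)$ polynomials of degree at most $j-1$.

**Proof.** Choose $h_1,\dots,h_N$ uniformly. For each $w$, the points $w+\sum_{i\in S}h_i$ with $S\ne\emptyset$ are uniform and pairwise independent. So the average of $e(P(w+\sum_{i\in S}h_i)-P(w))$ over these $S$ has mean $e(-P(w))\,\mathbb Ee(P)$ and variance at most $1/(2^N-1)$.

For a suitable $N=O(t)$, this average determines $P(w)$ except with probability $2^{-t}$. By (1), it is a function of the values $\partial_TP(w)$ with $1\le|T|\le j$. Fix the $h_i$ by averaging. $\square$

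## 2 Relating $c_\Pi$ to Polynomial Varieties

In this section $k\le3$ or $p>k$. We show that a large grid norm is explained, almost without loss, by a large average on a variety. We begin with a consequence of Fact 3.

**Claim 8.** Let $F,g:G\to[0,1]$ and $A,B\subseteq G$. Suppose
$$\mathbb E_{x,y}1_A(x)1_B(y)(F-3g)(x+y)\ge2^{-t}.$$
Then $\mathbb E[(F-g)1_V]\ge2^{-\mathrm{poly}(t)}$ for some affine subspace $V$ of codimension $\mathrm{poly}(t)$.

**Proof.** Let $L=2t+20$, and take $r$ from Fact 3.

*A greedy partition.* Let $\theta'\le1$ and $r'\ge1$, and consider a subset of a coset of a subspace $U$. While the remaining set has density $\sigma\ge2^{-L}$, at most $L/\theta'$ density increments lead to a coset of some $U_i\le U$ on which it is $(\theta',r')$-spread and has density at least $\sigma$. Remove that piece and continue.

Each $U_i$ has codimension at most $r'L/\theta'$ in $U$. If a removal lowers the density from $\sigma$ to $\sigma'$, then $|U_i|/|U|\le(\sigma-\sigma')/\sigma$. Therefore $\sum_i|U_i|\le(L+1)|U|$.

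*An extremal box.* A *box* is a pair $(A',B')$ of subsets of two specified cosets of a subspace $U$. Its *volume* is $|U|^2$, its *sum* is $\sum_{A'\times B'}(F-3g)(x+y)$, and its *value* is the sum divided by the volume. The value is at most the product of the two relative densities. Put
$$\theta=\frac{\gamma}{24(L+1)^2},\qquad r_1=r+\frac{rL}\gamma,\qquad M=\frac{r_1L}\theta+\frac{rL}\gamma.$$

Choose a box that maximizes its value times $2^{-\operatorname{codim}U/M}$, and rename it $(A,B)$. Its value $\lambda$ is at least $2^{-t}$, and $\operatorname{codim}U\le tM$. Every box whose subspace has codimension at most $M$ in $U$ has value at most $2\lambda$.

*Subdividing it.* Partition $A$ greedily, with parameters $(\theta,r_1)$, into pieces $A_i$ lying in cosets of $U_i$. For each $i$, split $B$ along the cosets of $U_i$, and partition each part greedily with parameters $(\gamma,r)$. For each resulting piece, lying in a coset of some $U'\le U_i$, split $A_i$ along the cosets of $U'$.

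The boxes obtained have total volume at most $(L+1)^2|U|^2$. The pairs left over by the greedy partitions contribute at most $(L+2)2^{-L}|U|^2\le\lambda|U|^2/4$ to the sum.

Let $\alpha_i$ be the density of $A_i$ in its coset. Its density on each coset of $U'$ is at most $(1+\theta)\alpha_i$. So it falls below $(1-\gamma/3)\alpha_i$ on at most a $3\theta/\gamma$ fraction of these cosets. The corresponding boxes contribute at most
$$2\lambda\cdot\frac{3\theta}{\gamma}(L+1)^2|U|^2=\frac{\lambda|U|^2}4.$$

In every other box both sets are $(\gamma,r)$-spread. One of these boxes has value $\lambda'\ge\lambda/(2(L+1)^2)\ge8\cdot2^{-L}$. Let $\alpha',\beta'\ge\lambda'$ be its two densities, and let $V$ be the sum of its two cosets. Fact 3 gives
$$\lambda'\le\tfrac32\alpha'\beta'\,\mathbb E_V(F-g)+\tfrac52\,2^{-L}.$$
Thus $\mathbb E_V(F-g)\ge2^{-L}$, while $\operatorname{codim}V\le(t+1)M$. $\square$

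**Claim 9.** Let $1\le j<k$ and $\varphi,B:G\to[-1,1]$. Let $H\subseteq G$ have density at least $2^{-t}$. For each $h\in H$, let $P_h$ have degree at most $j$ and satisfy $|\mathbb E\,\varphi B^he(P_h)|\ge2^{-t}$.

Then there are polynomials $Q,Q'$ of degree at most $j+1$ such that, for a set of $h\in H$ of density at least $2^{-\mathrm{poly}(t)}$, the polynomial $P_h+Q-(Q')^h$ has degree at most $j$ and bias at least $2^{-\mathrm{poly}(t)}$.

**Proof.** Choose complex numbers $\zeta_h$ of modulus one so that $\Psi=\mathbb E_h1_H(h)\zeta_hB^he(P_h)$ satisfies $\mathbb E\varphi\Psi\ge2^{-2t}$. Expanding one copy of $\Psi$ gives
$$2^{-4t}\le\mathbb E|\Psi|^2\le\mathbb E_h\|\overline\Psi B^h\|_{U^{j+1}}\le\|\Psi\|_{U^{j+2}}.$$
The last step is the Gowers–Cauchy–Schwarz inequality.

Fact 2 supplies $Q$ of degree at most $j+1$ with $|\mathbb E\Psi e(Q)|\ge\kappa=2^{-\mathrm{poly}(t)}$. So $|\mathbb EB^he(P_h+Q)|\ge\kappa/2$ for all $h$ in a set $H'\subseteq H$ of density at least $\kappa/2$.

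The polynomial $S_h=(P_h+Q)^{-h}-Q$ has degree at most $j$, and $|\mathbb E\,Be(Q)e(S_h)|\ge\kappa/2$ for $h\in H'$. By Cauchy–Schwarz, the average bias of $S_h-S_{h'}$ over $h,h'\in H'$ is at least $\kappa^2/4$. Fix $h'$ for which this bias is at least $\kappa^2/8$ for at least a $\kappa^2/8$ fraction of $h\in H'$. With $Q'=Q+S_{h'}$ we have
$$P_h+Q-(Q')^h=(S_h-S_{h'})^h.\qquad\square$$

Covering most values of $h$ by Claim 9 may take exponentially many pairs $(Q,Q')$. In the next claim only polynomially many of them are kept.

**Claim 10.** Let $0\le j<k$ and $F,g,B:G\to[0,1]$. For each $h\in G$, let $V_h$ be a $(j,t)$-variety. Suppose
$$\mathbb E_h\mathbb E\big[(F-3g)B^h1_{V_h}\big]\ge2^{-t}.$$
Then $\mathbb E[(F-g)1_V]\ge2^{-\mathrm{poly}(t)}$ for some $(j+1,\mathrm{poly}(t))$-variety $V$.

**Proof.** We use induction on $j$, and may assume that $t$ is an integer. For $j=0$, each $V_h$ is empty or equal to $G$. Write $B$ as an average of indicators and apply Claim 8 with $x=w+h$ and $y=-h$.

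Let $j\ge1$, $\varphi=(F-3g)/3$ and $\eta=2^{-t}/3$. The set $H$ of those $h$ with $\mathbb E\varphi B^h1_{V_h}\ge\eta/2$ has density at least $\eta/2$.

For $h\in H$, the polynomials defining $V_h$ generate an additive group $\mathcal L_h$ of order at most $p^{kt}$, and $1_{V_h}=\mathbb E_{P\in\mathcal L_h}e(P)$. Consider the subgroup generated by the elements with $|\mathbb E\varphi B^he(P)|\ge\eta/4$. It is generated by $s=kt$ such elements $P_{h,1},\dots,P_{h,s}$, with repetitions allowed. Let $W_h$ be their zero set. Dropping the terms outside this subgroup, and then rescaling by its index, gives
$$\mathbb E\,\varphi B^h1_{W_h}\ge\eta/4.\tag{3}$$

For each $i\le s$, apply Claim 9 to the family $(P_{h,i})_h$ and remove the values of $h$ that it covers. Repeat until the uncovered part of $H$ has density below $\eta/(4s)$. This uses $2^{\mathrm{poly}(t)}$ pairs of polynomials.

By pigeonhole, there are $s$-tuples $\mathbf Q,\mathbf Q'$ and a set $H'\subseteq H$ of density at least $2^{-\mathrm{poly}(t)}$ with the following property. For all $h\in H'$ and all $i$, the polynomial $P_{h,i}+Q_i-(Q_i')^h$ has degree at most $j$ and bias at least $2^{-\mathrm{poly}(t)}$.

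Apply Claim 7 to each of these polynomials, with error at most $\eta/(8s)$. We get a tuple $\Gamma_h$ of $\mathrm{poly}(t)$ polynomials of degree at most $j-1$. Up to a set of density $\eta/8$, the set $W_h$ is a union of level sets of $(\mathbf Q,(\mathbf Q')^h,\Gamma_h)$. By (3), for each $h\in H'$ there are values $u,u',v_h$ with
$$\mathbb E\Big[\varphi1_{\mathbf Q=u}\,\big(B1_{\mathbf Q'=u'}\big)^h\,1_{\Gamma_h=v_h}\Big]\ge2^{-\mathrm{poly}(t)}.$$

The same pair $(u,u')$ works for a set of $h$ of density at least $2^{-\mathrm{poly}(t)}$. Use the variety $\{\Gamma_h=v_h\}$ for these $h$, and the empty variety for all others. Apply the induction hypothesis to $F1_{\mathbf Q=u}$, $g1_{\mathbf Q=u}$ and $B1_{\mathbf Q'=u'}$. Finally, intersect the resulting variety with $\{\mathbf Q=u\}$. $\square$

**Theorem 11.** There is $d=\mathrm{poly}(q/\delta)$ such that the following holds. If $F:G\to[0,1]$, $\alpha\in[\delta,1]$ and $F\preceq_{k,d}\alpha$, then the function $F^+$ on $G^{k+1}$ satisfies $\|F^+\|_q\le\alpha+\delta$.

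**Proof.** We first prove a weaker bound by induction on $j\le k$. Let $K_j=2\cdot4^j$. For $q\le t$, $\alpha\in[2^{-t},1]$ and a sufficiently large $d=\mathrm{poly}(t)$,
$$F\preceq_{j,d}\alpha\quad\Longrightarrow\quad\|F^+\|_q\le K_j\alpha\ \text{ on }G^{j+1}.\tag{4}$$
For $j=0$ the norm equals $\mathbb EF$, so (4) holds.

Let $j\ge1$. We may assume $3\alpha\le1$. Take a large $t'=\mathrm{poly}(t)$, and then a large $d=\mathrm{poly}(t')$. For any $B:G\to[0,1]$, we have $FB^h\preceq_{j-1,t'}3\alpha B^h$ for all but a $2^{-t'}$ fraction of $h$. Otherwise, applying Claim 10 to the violating varieties would contradict $F\preceq_{j,d}\alpha$.

After translating, this says that $F^zB\preceq_{j-1,t'}3\alpha B$ for all but a $2^{-t'}$ fraction of $z$. Apply it successively to $B=1,\ F^{z_1},\ F^{z_1}F^{z_2}$, and so on. With probability at least $1-q2^{-t'}$,
$$F^{z_1}\cdots F^{z_q}\preceq_{j-1,\ t'-\log_2q}(3\alpha)^q.$$
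For large enough $t'$, the induction hypothesis and (2) now give
$$\|F^+\|_q^{q^{j+1}}\le\big(K_{j-1}(3\alpha)^q\big)^{q^j}+q2^{-t'}\le(4K_{j-1}\alpha)^{q^{j+1}}.$$
This proves (4).

To remove the constant, consider $F^{\otimes m}$ on $G^m$. Fixing all but one block of a $(k,d)$-variety leaves a $(k,d)$-variety. Replacing the factors by $\alpha$ one at a time therefore shows that $F^{\otimes m}\preceq_{k,\,d-\log_2m}\alpha^m$. The grid norm is multiplicative under tensor products, so (4) gives $\|F^+\|_q\le K_k^{1/m}\alpha$. A suitable $m=O(1/\delta)$ finishes the proof. $\square$

**Theorem 12.** Suppose $k\le3$ or $p>k$. There are $d=\mathrm{poly}(c/\delta)$ and a random pair $(\ell,V)$, where $\ell$ is a transcript and $V$ is a $(k,d)$-variety of density at least $2^{-d}$, with the following property. If $w'$ is uniform on $V$, then $(\ell,w')$ is within total variation distance $\delta$ of $(\ell(x),x_0+\dots+x_k)$ for uniform $x$.

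**Proof.** Let $q=\lceil c/\delta\rceil$, and take $d$ from Theorem 11. Given functions $F_\ell:G\to[0,1]$, let $\alpha_0$ be the maximum of $\mathbb E_VF_\ell$ over all pairs $(\ell,V)$ of the permitted kind.

Put $\alpha=\max(\alpha_0,\delta)$. Then $F_\ell\preceq_{k,d}\alpha$ for every $\ell$, because varieties of density below $2^{-d}$ satisfy the required inequality automatically. By Claim 6 and Theorem 11,
$$\mathbb E_xF_{\ell(x)}(w)\le2^\delta(\alpha+\delta)\le\max_{\ell,V}\mathbb E_VF_\ell+4\delta.$$

By the minimax theorem, a single distribution on pairs satisfies
$$\mathbb E_xF_{\ell(x)}(w)\le\mathbb E_{\ell,V}\mathbb E_VF_\ell+4\delta$$
for all choices of the $F_\ell$. So the total variation distance is at most $4\delta$. Rescale $\delta$. $\square$

## 3 Relating $c_\Pi$ to Decision Tree Depth

From now on $k\le3$. The varieties of Theorem 12 act as approximate certificates. We show that few mutually independent varieties can change the mean of $a$, since otherwise $\Pi$ would solve disjointness. Our tree samples certificates and queries them for as long as they remain dependent.

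A *presentation* is a pair $(Z,\mathcal L)$, where $Z$ is an affine subspace and $\mathcal L$ is an additive group of polynomials of degree at most $k$ on $Z$ with a nonempty common zero set. Let $\mathcal L^j$ be the subgroup of elements of degree at most $j$.

A presentation is *reduced* if $\mathcal L^1=0$. To *reduce* it, repeatedly restrict to the zero set of an element of degree one. This does not change the common zero set.

Let $(X,\mathcal U)$ be a presentation with zero set $A$. For $r\ge1$, call it *$r$-regular* if, for every nonzero $U\in\mathcal U$ of degree exactly $j$, the form $\nabla^jU$ vanishes on no subspace of codimension at most $r$ in $\vec X$. Such a presentation is reduced, and

$$\text{restriction to codimension at most $r$ preserves the degree of each nonzero element of }\mathcal U.\tag{5}$$

A *cell* of $(X,\mathcal U)$ is a reduced presentation $V=(Z,\mathcal L)$ with $Z\subseteq X$ and $\mathcal U|_Z\subseteq\mathcal L$. We also write $V$ for its zero set. Define
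$$\mathcal O^j=\mathcal U|_Z+\mathcal L^{j-1},$$
$$\operatorname{size}(V)=\operatorname{codim}_XZ+\log_p[\mathcal L:\mathcal U|_Z],\qquad\operatorname{wt}(V)=\sum_{j=2}^k\log_p[\mathcal L:\mathcal O^j].$$

For cells $V_i=(Z_i,\mathcal L_i)$, $1\le i\le R$, put $\vec Y=\bigcap_i\vec Z_i$. The cells are *$r$-independent* if both conditions below hold.

**(I1)** The annihilators of the $\vec Z_i$ in the dual of $\vec X$ are linearly independent subspaces.

**(I2)** Let $2\le j\le k$ and $P_i\in\mathcal L_i^j$. If $\sum_i\nabla^jP_i$ vanishes on a subspace of codimension at most $r$ in $\vec Y$, then $P_i\in\mathcal O_i^j$ for every $i$.

**Claim 13.** For all $s,R\ge1$ there is $r=\mathrm{poly}(sR/\delta)$ with the following property. Let $V_1,\dots,V_R$ be $r$-independent cells of $(X,\mathcal U)$. Suppose that all the groups have order at most $p^s$, and that $(X,\mathcal U)$ is $(r+\sum_i\operatorname{codim}_XZ_i)$-regular. Then there is a random map
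$$\phi(\tau)=y+\sum_{u=0}^k\sum_{i=1}^R\tau_{u,i}h_{u,i},\qquad\tau\in\{0,1\}^{(k+1)\times R},$$
such that, in total variation distance:

- if $\omega$ has no zero column, then $\phi(\omega)$ is $\delta/4$-close to uniform on $A$;
- if column $i$ is the only zero column of $\omega$, then $\phi(\omega)$ is $\delta/4$-close to uniform on $V_i$.

**Proof.** Put $(Z_0,\mathcal L_0)=(X,\mathcal U)$ and $V_0=A$. Let $C_0$ be the whole cube, and let $C_i$ be the face on which column $i$ is zero.

Let $\Phi$ be the affine space of maps with $y\in\bigcap_iZ_i$ and $h_{u,i}\in\bigcap_{i'\ne i}\vec Z_{i'}$, where the intersections include the index $0$. It is nonempty by (I1), and each of its elements maps $C_i$ into $Z_i$. Call $\phi\in\Phi$ *valid* if $\phi(C_i)\subseteq V_i$ for all $0\le i\le R$. We will take a uniformly random valid map.

Fix $\omega$. Let $i^*$ be its zero column, or $0$ if it has none. By (I1), evaluation at $\omega$ maps $\Phi$ onto $Z_{i^*}$. So the fibres $\Phi_w=\{\phi:\phi(\omega)=w\}$, for $w\in Z_{i^*}$, have equal size.

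Let $\mathcal K$ be the group of functions
$$K(\phi)=\sum_{i=0}^R\sum_{\tau\in C_i}P_{i,\tau}(\phi(\tau)),\qquad P_{i,\tau}\in\mathcal L_i.\tag{6}$$
The indicator of validity is $\mathbb E_{K\in\mathcal K}e(K)$. Let $\mathcal K_0$ be the subgroup of functions $P(\phi(\omega))$ with $P\in\mathcal L_{i^*}$.

For each $i$ choose a base vertex $\sigma\in C_i$, taking $\sigma=\omega$ if $i\in\{0,i^*\}$. For a set $S$ of free coordinates of $C_i$, let $\Delta_SP(\phi)$ be the derivative of $P$ at $\phi(\sigma)$ along the edges in $S$. It is a signed sum of values of $P$ on $\phi(C_i)$. If all the $P_{i,\tau}$ have degree at most $j$, then (1) gives
$$\sum_{\tau\in C_i}P_{i,\tau}(\phi(\tau))=\sum_{|S|\le j}\Delta_SP_{i,S}(\phi),\qquad P_{i,S}=\pm\sum_{\tau\in C_i}\prod_{l\in S}(\tau_l-\sigma_l)\,P_{i,\tau}.\tag{7}$$

In particular $|\mathcal K|\le N$ for some $N=2^{\mathrm{poly}(sR)}$. Put $\eta=\delta/(16N)$, and let $r$ be the codimension that Fact 4 provides for bias $\eta^8$.

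*We show that if $K$ has bias greater than $\eta$ on some fibre $\Phi_w$, then $K\in\mathcal K_0$.* Suppose $K$ has a representation (6) with degrees at most $j$, where $2\le j\le3$. We lower these degrees after subtracting an element of $\mathcal K_0$. Such a subtraction does not change the bias on a fibre.

By repeated Cauchy–Schwarz, $\nabla^jK$ has bias at least $\eta^8$ on the direction space of $\Phi_w$. Let $\lambda_1,\dots,\lambda_j$ be $\mathbb F_p$-valued affine functions of $\tau$ that vanish at $\omega$, and let $\pi$ be their product. For $v\in\vec Y$, each map $\tau\mapsto\lambda_m(\tau)v$ lies in that direction space.

Substituting a linear map into an argument of a multilinear form cannot lower its bias. Indeed, the bias is the probability that fixing the other arguments leaves the zero functional. By Fact 4, the form
$$\sum_{i=0}^R\nabla^j\Big(\sum_{\tau\in C_i}\pi(\tau)P_{i,\tau}\Big)\tag{8}$$
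therefore vanishes on a subspace of codimension at most $r$ in $\vec Y$. The integer lifts of $\pi(\tau)$ do not matter, since $pP$ has degree at most $j-1$ whenever $P$ has degree at most $j$.

Two observations let us choose $\pi$ to match the coefficients in (7).

- If $i\notin\{0,i^*\}$, every affine function on $C_i$ extends to one vanishing at $\omega$. So each product $\prod_{l\in S}(\tau_l-\sigma_l)$ with $|S|\le j$ agrees on $C_i$ with some $\pi$.
- If $i\in\{0,i^*\}$, the same holds up to sign for $S\ne\emptyset$. We may repeat a factor, since $(\tau_l-\omega_l)^2=\pm(\tau_l-\omega_l)$ on the cube. The term with $S=\emptyset$ belongs to $\mathcal K_0$.

Apply (I2) to (8), absorbing the term $i=0$ into the term $i=1$. Apart from a term in $\mathcal K_0$, every $P_{i,S}$ with $i\ge1$ lies in $\mathcal O_i^j$. By (5), it is the sum of an element of $\mathcal U^j$ and an element of $\mathcal L_i^{j-1}$. Move the first summand into the part $i=0$ of (6). Modulo $\mathcal K_0$, all polynomials with $i\ge1$ now have degree at most $j-1$.

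Use (8) again for this new representation. Only its term $i=0$ survives. Regularity forces $\deg P_{0,S}\le j-1$ for every $S\neq\emptyset$ in (7). So, modulo $\mathcal K_0$, all degrees are at most $j-1$. Repeating, we reach degree at most one. There all the polynomials are zero, since the presentations are reduced. Hence $K\in\mathcal K_0$.

It follows that, for $w\in V_{i^*}$, the fraction of valid maps in $\Phi_w$ is
$$\frac{|\mathcal K_0|}{|\mathcal K|}\pm\eta=\Big(1\pm\frac\delta{16}\Big)\frac{|\mathcal K_0|}{|\mathcal K|}.$$
For $w\notin V_{i^*}$ it is zero. So valid maps exist, and a uniformly random one has the stated properties. $\square$

**Claim 14.** There is $R_0=\mathrm{poly}(c/\delta)$, independent of $s$, $R$ and $r$, such that under the hypotheses of Claim 13 at most $R_0$ indices $i$ satisfy $|\mathbb E_{V_i}a-\mathbb E_Aa|\ge\delta$.

**Proof.** Let $I$ be the set of indices with $\mathbb E_{V_i}a\ge\mathbb E_Aa+\delta$. The other sign is treated in the same way. We solve the problem of Fact 5 for sets $S_0,\dots,S_k\subseteq I$.

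With public coins, draw $\phi$ from Claim 13. Also draw $y_0,\dots,y_k\in G$ uniformly subject to $\sum_uy_u=y$. Run $\Pi$ on
$$x_u=y_u+\sum_{i\in[R]\setminus S_u}h_{u,i}.$$
Each player can compute the inputs that it needs to see.

Given $\phi$, these inputs are uniform subject to having sum $\phi(\omega)$, where $\omega_{u,i}=1[i\notin S_u]$. The zero columns of $\omega$ are exactly the elements of $\bigcap_uS_u$.

So $\Pi$ accepts with probability at most $\mathbb E_Aa+\delta/4$ if the intersection is empty. It accepts with probability at least $\mathbb E_Aa+3\delta/4$ if the intersection is a single element. Thus $O(\delta^{-2})$ repetitions solve the problem, and Fact 5 gives $|I|^{1/4}=O(c/\delta^2)$. $\square$

Take $d$ from Theorem 12, and fix the following parameters in order:
$$d_1=k^2d,\qquad R=\lceil R_0/\delta\rceil,\qquad T_2=\lceil d_1R/\delta^2\rceil,\qquad s=d_1+kd_1RT_2.$$
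Take $r$ from Claim 13 for these $s$ and $R$, and put
$$s_1=d_1+rd_1,\qquad r'=r+Rs_1,\qquad T_1=\lceil s_1R/\delta^2\rceil.$$
All of these are $\mathrm{poly}(c/\delta)$.

The algorithm is designed for the following *model experiment*. Draw $(\ell,V)$ from Theorem 12, let $b$ be the output of $\ell$, and draw the input $w$ uniformly from $V$.

The algorithm sees only its own coins and the answers to its queries. It maintains a presentation $(X,\mathcal U)$ of the set $A$ of inputs consistent with those answers.

Alongside it we maintain a *hidden cell* $V_1=(Z_1,\mathcal L_1)$ containing $w$. Initially, this is the reduced form of the presentation generated by the equations of $V$. Its size and weight are at most $d_1$.

**Step 1:** Set $X=G$ and $\mathcal U=0$.

**Step 2:** Let $\nu$ be the law of the hidden cell in the model experiment, given the coins and answers so far. Let $\beta_1$ and $\beta_2$ be the probabilities that $R$ independent samples from $\nu$ violate (I1) and (I2), respectively. If both are below $\delta$, stop. Otherwise start a round, called *linear* if $\beta_1\ge\delta$ and *nonlinear* if not.

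**Step 3:** Draw $V_2,\dots,V_R$ independently from $\nu$. Query linear forms defining each of $\vec Z_2,\dots,\vec Z_R$ in $\vec X$, and restrict $X$ accordingly.

**Step 4:** In a nonlinear round, do the following for each $i\ge2$ and $2\le j\le k$. Choose a minimal set of elements generating $\mathcal L_i^j$ modulo $\mathcal L_i^j\cap\mathcal O_i^j$. Extend each to a polynomial $P$ of degree at most $j$ on $G$, query it, and adjoin $P-P(w)$ to $\mathcal U$.

**Step 5:** While $(X,\mathcal U)$ is not $r'$-regular, query at most $r'$ linear forms defining a subspace that witnesses this, and restrict $X$. Then return to Step 2.

The algorithm is *cut off* if it would exceed $T_1$ linear rounds or $T_2$ nonlinear rounds. It also stops at any history that has probability zero in the model experiment. In all cases it outputs $\tilde a=\mathbb E_Aa$.

It remains to say how the hidden cell changes.

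- A linear round is *successful* if the annihilator of $\vec Z_1$ meets the sum of the other annihilators nontrivially.
- A nonlinear round is *successful* if $V_1,\dots,V_R$ violate (I2) with $P_1\notin\mathcal O_1^j$. In that case, choose a witnessing subspace $W\le\vec Y$ by a fixed rule, and intersect $Z_1$ with $w+W$.

After every round, intersect $Z_1$ with the new $X$, adjoin the new $\mathcal U$ to $\mathcal L_1$, and reduce. The law $\nu$ depends only on earlier rounds, so the definition is not circular.

**Claim 15.** The algorithm makes $\mathrm{poly}(c/\delta)$ queries. In the model experiment:

1. At Step 2, the hidden cell has size at most $s_1$ and weight at most $d_1$, and $|\mathcal U|,|\mathcal L_1|\le p^s$.
2. Given the coins, the answers, $b$ and the hidden cell, $w$ is uniform on the hidden cell.
3. The algorithm is cut off with probability at most $2\delta$.

**Proof.** Restricting to a smaller affine subspace induces surjections from the old quotients $\mathcal L_1/\mathcal U|_{Z_1}$ and $\mathcal L_1/\mathcal O_1^j$ onto the new ones. So does adjoining the same polynomials to $\mathcal U$ and $\mathcal L_1$. Hence these indices, and the weight, never increase.

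Consider a successful nonlinear round, witnessed by $P_1,\dots,P_R$ and $W$. By Step 4 and (5), the new $\mathcal U$ contains an element $U$ of degree at most $j$ whose top form agrees with $\sum_{i\ge2}\nabla^jP_i$ on the new $\vec Z_1$. Since the new $\vec Z_1$ lies in $W$, the polynomial $P_1+U$ has degree at most $j-1$ on the new $Z_1$.

Thus $P_1$ enters $\mathcal O_1^j$, and the weight drops by at least one. So there are at most $d_1$ successful nonlinear rounds.

Next consider the size. Intersecting with $w+W$ raises it by at most $r$, because Step 3 already confines $\vec Z_1$ to $\vec Y$. Restricting $X$ and enlarging $\mathcal U$ cannot raise it. A successful linear round lowers it by at least one.

Reduction cannot raise the size either. Inductively $\operatorname{codim}_XZ_1\le s_1\le r'$, so by (5) an element of degree one lies outside $\mathcal U|_{Z_1}$. Restricting to its zero set raises the codimension by one, and lowers $\log_p[\mathcal L_1:\mathcal U|_{Z_1}]$ by at least one. So the size stays at most $s_1$, and there are at most $s_1$ successful linear rounds.

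Step 4 makes at most $Rd_1$ queries per round, and each multiplies $|\mathcal U|$ by at most $p^k$. This gives the bounds on the group orders, and proves part 1.

Each iteration of Step 5 lowers $\sum_{j=1}^k\log_p[\mathcal U:\mathcal U^{j-1}]$, which is at most $ks$. A round therefore uses at most $R(s_1+d_1)+ksr'$ queries. There are at most $T_1+T_2$ rounds, which gives the query bound.

For part 2, fix the coins and the initial pair $(\ell,V)$. The points of $V$ that produce given answers and given hidden cells are exactly the points of the last hidden cell.

For part 3, note that $V_1,\dots,V_R$ are independent and identically distributed, given the history before a round. Every violation of (I1) or (I2) involves some index in the way that success requires of index $1$. By symmetry, each round is successful with conditional probability at least $\delta/R$.

So the expected numbers of linear and nonlinear rounds are at most $s_1R/\delta$ and $d_1R/\delta$. Markov's inequality gives part 3. $\square$

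**Theorem 16.** Let $k\le3$, let $p$ be any fixed prime, and let $\Pi$ be a $(k+1)$-player number-on-forehead protocol of cost $c$. There is a degree-$k$ decision tree of depth $\mathrm{poly}(c/\delta)$ whose output $\tilde a(w)\in[0,1]$ satisfies
$$\mathbb E_{w\in G}|a(w)-\tilde a(w)|\le\delta.$$

**Proof.** Work first in the model experiment. Suppose the algorithm stops with $\beta_1,\beta_2<\delta$. Then $R$ samples from $\nu$ are $r$-independent with probability at least $1-2\delta$. By Step 5 and Claim 15, they satisfy the other hypotheses of Claim 13. Claim 14 gives
$$\Pr_{V_1\sim\nu}\big[|\mathbb E_{V_1}a-\mathbb E_Aa|\ge\delta\big]\le2\delta+R_0/R\le3\delta.$$
By parts 2 and 3 of Claim 15,
$$\mathbb E\big[b\,(a(w)-\tilde a)\big]=\mathbb E\big[b\,(\mathbb E_{V_1}a-\mathbb E_Aa)\big]\le6\delta.$$

Now let $w$ be the sum of a uniform input $x$, and let $b$ be the output of $\Pi$ on $x$. By Theorem 12, this changes the law of $(b,w)$ by at most $\delta$. So the expectation on the left is now at most $8\delta$.

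In this experiment $\mathbb E[b\mid w]=a(w)$. Also, for fixed coins, $\tilde a$ is the average of $a$ over the leaf containing $w$. Therefore
$$\mathbb E(a-\tilde a)^2=\mathbb E[a(a-\tilde a)]=\mathbb E[b(a-\tilde a)]\le8\delta.$$
Fix the coins, apply Cauchy–Schwarz, and replace $\delta$ by $\delta^2/8$. $\square$

**Corollary 17.** Let $k\le3$ and let $p$ be any fixed prime. For every $f:\mathbb F_p^n\to\{0,1\}$, every $\epsilon\ge0$ and every $\delta\in(0,\frac12)$,
$$D^U_\epsilon(f^+)=O\big(DT^{k,U}_\epsilon(f)\big)\qquad\text{and}\qquad DT^{k,U}_{\epsilon+\delta}(f)\le\mathrm{poly}\Big(\frac{1+D^U_\epsilon(f^+)}\delta\Big).$$

**Proof.** The first bound is the Håstad–Goldmann protocol. The identity $\partial_{x_0}\cdots\partial_{x_k}P(0)=0$ writes $P(x_0+\dots+x_k)$ as a signed sum of terms that each omit some $x_u$. So a query costs $O(1)$ bits.

For the second bound, apply Theorem 16 to an optimal protocol, and output $1$ with probability $\tilde a(w)$. The error is at most $\epsilon+\mathbb E|a-\tilde a|\le\epsilon+\delta$. Then fix the best output at each leaf. $\square$

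For three players over $\mathbb F_2$, ordinary quadratic polynomials suffice as queries. If $\deg P\le2$, then $2P$ is affine. On each level set of $2P$, the polynomial $P$ is a constant plus an ordinary quadratic.

For four players, nonclassical queries are necessary. The fourth elementary symmetric polynomial is determined by the Hamming weight modulo $8$, which is a single query of degree three. Yet its correlation with every ordinary cubic tends to zero as $n$ grows (Green and Tao; Lovett, Meshulam and Samorodnitsky).

We do not prove Corollary 17 for five or more players. Theorem 12 still applies when $p>k$, but Fact 4 fails for forms in four arguments. We also make no claim about worst-case error.

**Acknowledgement:** The question, and the plan of adding queries greedily against a bounded potential, come from Sanyal's note. Several other ideas are borrowed.

- Grid norms were brought to the number-on-forehead model by Kelley, Lovett and Meka (STOC 2024). Their triangle inequality is standard in the theory of graph norms (H. Hatami, 2010).
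- The case $k=1$ of Theorem 11 belongs to the work of Sanders and of Kelley and Meka.
- The subdivision in Claim 8 adapts the spread decomposition of Jaber, Liu, Lovett, Ostuni and Sawhney ("Quasipolynomial bounds for the corners theorem", 2025).
- Passing to a dual function, as in Claim 9, is a standard device in higher-order Fourier analysis.
- Claim 13 follows the equidistribution theory of Green–Tao and of Bhattacharyya, Fischer, Hatami, Hatami and Lovett. Measuring rank relative to lower-degree constraints is the idea behind the relative rank of Lampert and Ziegler.
- Limiting independent certificates through disjointness parallels the work of Knop, Lovett, McGuire and Yuan on AND functions.

The preprint "Quasipolynomial Bounds for Arithmetic Progressions" (OpenAI, 2026) may contain analogues of Claim 10 over the integers. Nothing from it is used here.
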